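\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,enumerate,natbib}
\usepackage[margin=1in]{geometry}

\theoremstyle{plain}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}[section]
\newcommand{\cC}{\mathcal{C}}
\newcommand{\R}{\mathbb{R}}

\title{\bf Shape constrained kernel-weighted least squares: An elementary
proof of consistency and of the convergence rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Yagi, Chen, Johnson and Kuosmanen established the convergence rate and the
uniform consistency of their Shape Constrained Kernel-weighted Least Squares
(SCKLS) estimator by appealing to the uniform asymptotic theory of local linear
smoothing. We give a short, self-contained proof that uses only a count of the
observations in small cubes, one variance calculation, and monotonicity. It
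also removes the logarithm from the rate. The original consistency theorem is
worded almost surely but proved in probability. We prove the almost sure version
in every dimension for fixed evaluation points, and in dimension at most 12 for
a growing set of points. A counterexample shows that the latter statement is
false from dimension 13 on.
\end{abstract}

\section{Introduction}

Economic theory often implies that a regression function is increasing and
concave while saying nothing about its parametric form. Kernel smoothers ignore
this information, and least squares under shape constraints alone behaves badly
near the boundary. The SCKLS estimator of \citet{yagi}, hereafter YCJK, combines
the two methods. It fits a local plane at each of $m$ evaluation points and
requires the planes to support one increasing concave function.

Concave least squares goes back to \citet{hildreth}. Its multivariate form was
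characterized by \citet{kuosmanen} and proved consistent by \citet{seijo} and
\citet{lim}. For kernel methods, the usual approach is to regard the constrained
estimator as a correction of an unconstrained one, whose error bounds it
inherits. \citet{mammen} developed this view for projections. See also
\citet{aguilera} for convex envelopes and \citet{westling} for isotonic
corrections.

The proof in YCJK, which is the only one we know for their main results
(Theorems 1 and 2), follows that approach. It writes SCKLS as a projection of the
local linear estimator and imports two results of \citet{fan}, both uniform up to
the boundary: an eigenvalue bound for the local design matrices and a sup-norm
rate for the local linear estimator. Uniform consistency then requires a
Lipschitz bound for the estimator (written out for one input), the uniform
convergence theorem of \citet{rao}, and two lemmas that pass from $L^2$ to
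uniform convergence.

In this paper we avoid all of these ingredients except the eigenvalue bound,
which we prove directly. Two observations make this possible. First, the error to
be bounded is an \emph{average} over the evaluation points, so the noise can be
handled by a second moment at one point at a time. No supremum over the noise is
taken, and the unconstrained estimator never appears. Second, an increasing
function is trapped between its values at nearby evaluation points, so a small
average error gives a small uniform error without any control of the slopes.

The individual devices are classical. Comparing the criterion at the estimate
and at the truth, as YCJK also do, is the basic inequality of least squares
\citep{vandegeer}. Eigenvalue bounds for local polynomials on regular supports
appear in \citet{audibert}. Bounding a quadratic form from below by counting the
observations at which it is large is the small-ball idea of
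\citet{koltchinskii}. The trapping argument is the one behind the
Glivenko--Cantelli theorem, and \citet{westling} likewise use monotonicity to
pass from a grid to the whole domain. For almost sure convergence we use an
inequality of \citet{fuk}, whose short proof is included.

Section~\ref{sec:model} sets up the model and the estimator,
Section~\ref{sec:theory} states the results, and Section~\ref{sec:conc}
concludes. Appendix~\ref{app:proofs} contains the proofs.
Appendix~\ref{app:examples} gives two examples, not needed for the proofs, which
show where the printed statements of YCJK cannot be taken literally.

\section{Model Framework and Methodology}
\label{sec:model}

\subsection{Model}

The data are pairs $(X_j,y_j)\in\R^d\times\R$ with
\[
y_j=g_0(X_j)+\epsilon_j,\qquad j=1,\ldots,n.
\]
The function $g_0$ belongs to the class $G_2$ of concave increasing functions.
Here increasing means that $g_0(x)\le g_0(z)$ whenever $x\le z$ coordinatewise.
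We write $|\cdot|$ for the Euclidean norm and $B(w,\rho)$ for a closed ball.

\subsection{The SCKLS estimator}

Given a kernel $K$, a bandwidth $h$ and evaluation points $x_1,\ldots,x_m$, let
$(\hat a_i,\hat b_i)_{i=1}^m$ be any solution of the quadratic program
\begin{equation}
\label{eq:sckls}
\begin{aligned}
&\min_{a,b}\ \sum_{i=1}^m\sum_{j=1}^n
 \{y_j-a_i-(X_j-x_i)'b_i\}^2K\Big(\frac{X_j-x_i}{h}\Big)\\
&\text{subject to}\quad a_l\le a_i+(x_l-x_i)'b_i,\quad b_i\ge0,
 \qquad i,l=1,\ldots,m.
\end{aligned}
\end{equation}
The SCKLS estimator is $\hat g_n(x)=\min_i\{\hat a_i+(x-x_i)'\hat b_i\}$. By the
constraints, $\hat g_n$ is increasing and $\hat g_n(x_i)=\hat a_i$.

\section{Theoretical Properties of SCKLS}
\label{sec:theory}

We work under the following assumptions.

\begin{assumption}\label{ass:1}\leavevmode
\begin{enumerate}[(i)]
\item The pairs $(X_j,y_j)$, $j\ge1$, are i.i.d.
\item $g_0\in G_2$ is twice differentiable.
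\item The support $S$ of $X_j$ is compact and convex with nonempty interior, and
the density of $X_j$ is continuous and positive on $S$.
\item $E(\epsilon_j\mid X_j)=0$ and
$\sup_{x\in S}E(\epsilon_j^4\mid X_j=x)<\infty$.
\item $K\ge0$ is Lipschitz with compact convex support, $\int K(u)\,du=1$ and
$\int uK(u)\,du=0$.
\item $h\asymp n^{-1/(4+d)}$.
\end{enumerate}
\end{assumption}

The evaluation points lie in $S$ and are independent of the data, so we condition
on them. They satisfy one of two conditions.

\begin{assumption}\label{ass:2}\leavevmode
\begin{enumerate}[(i)]
\item $m\to\infty$, and the empirical distribution of the evaluation points,
which may change with $n$, converges weakly to a distribution $Q$ on $S$ whose
density is bounded away from zero.
\item $m$ and $x_1,\ldots,x_m$ are fixed.
\end{enumerate}
\end{assumption}

These are the assumptions of YCJK, less several that we do not need: the
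continuity conditions on the error distribution, the lower bound on its variance,
the smoothness of the density of $Q$, and the conditions on the position of fixed
evaluation points. We measure the errors in levels and slopes together, by
\[
D_n=\frac1m\sum_{i=1}^m\Big[\{\hat g_n(x_i)-g_0(x_i)\}^2
      +h^2|\hat b_i-\nabla g_0(x_i)|^2\Big].
\]

\begin{theorem}\label{thm:rate}
Let Assumption~\ref{ass:1} hold. Suppose either that Assumption~\ref{ass:2}(i)
holds and the Hessian of $g_0$ is bounded on $S$, or that
Assumption~\ref{ass:2}(ii) holds. Then
\[
\frac1m\sum_{i=1}^m\{\hat g_n(x_i)-g_0(x_i)\}^2\le D_n=O_p(n^{-4/(4+d)}).
\]
\end{theorem}

\begin{theorem}\label{thm:cons}
Let Assumption~\ref{ass:1} hold.
\begin{enumerate}[1.]
\item \textbf{(Growing $m$)} Under Assumption~\ref{ass:2}(i), for every closed
set $\cC$ in the interior of $S$,
\[
\sup_{x\in\cC}|\hat g_n(x)-g_0(x)|\to0
\]
in probability. The convergence is almost sure if $d\le12$, and more generally if
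$E|\epsilon_1|^{1+d/4}<\infty$.
\item \textbf{(Fixed $m$)} Under Assumption~\ref{ass:2}(ii), almost surely,
$\hat a_i\to g_0(x_i)$ and $\hat b_i\to\nabla g_0(x_i)$ for every $i$.
\end{enumerate}
\end{theorem}

Theorem~\ref{thm:rate} improves the rate of YCJK by a factor of $\log n$. The
wording of our statements differs from theirs in three further respects, and each
difference is forced.

First, they write $h=O(n^{-1/(4+d)})$, which must be read as an exact order. With
$m$ fixed and $h=n^{-2/d}$, for example, the criterion in \eqref{eq:sckls} is
identically zero with probability tending to one.

Second, their proof uses a uniform bias of order $h^2$ (their Lemma B.2), so it
takes ``twice differentiable'' in the usual sense of bounded second derivatives.
We state this explicitly in the one place where it is needed.
Appendix~\ref{app:hess} shows that their rate is false without it.

Third, they print the rate with $O$ and consistency ``with probability one'',
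while their proofs conclude with $O_p$ and convergence in probability.
Theorem~\ref{thm:cons} gives the almost sure statement as printed, except for
growing $m$ with $d\ge13$. In that case Appendix~\ref{app:as} shows that it is
false under their assumptions, as is an almost sure reading of the rate.

The bound on the slopes in Theorem~\ref{thm:rate} also gives consistency up to
the boundary. This is Theorem 3 of YCJK in the form that they prove, with the
logarithm removed from the condition on $m$.

\begin{corollary}\label{cor:boundary}
Let Assumptions~\ref{ass:1} and~\ref{ass:2}(i) hold, with the Hessian of $g_0$
bounded on $S$. If $m=o(n^{2/(4+d)})$, then $\sup_S|\hat g_n-g_0|\to0$ in
probability.
\end{corollary}

\section{Conclusion}
\label{sec:conc}

The convergence rate of SCKLS follows from a second moment bound once every small
cube contains its share of the data, and uniform consistency follows from
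monotonicity. The proof of the rate uses the constraints only through the fact
that the truth satisfies them. It therefore applies unchanged if further
correctly specified constraints are added to \eqref{eq:sckls}. We have not
considered misspecified shapes, or bandwidths and grids chosen from the data.

\appendix

\section{Technical proofs}
\label{app:proofs}

\subsection{Summary of the proof strategy}

\begin{enumerate}
\item Each kernel window contains enough well spread observations to make the
criterion strongly convex (Section~\ref{app:design}).
\item Comparing the estimate with the truth then bounds $D_n$ by an average of
squared sample means, whose expectation is immediate (Section~\ref{app:rate}).
\item Monotonicity turns the average error into a uniform one
(Section~\ref{app:unif}).
\end{enumerate}
These steps prove all the statements in probability. Section~\ref{app:strong}
adds the tail bound needed for almost sure convergence.

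Throughout, $N=nh^d\asymp h^{-4}$, the support of $K$ lies in $B(0,R)$, and $n$
is large enough that $h\le1$. The positive constants $c$ and $C$ may change from
line to line, but do not depend on $n$, $m$ or $i$.

\subsection{A lower bound for the local design}
\label{app:design}

\begin{lemma}\label{lem:design}
There is $c_0>0$ such that, almost surely, for all large $n$, all $x\in S$ and
all $(\alpha,\beta)\in\R\times\R^d$,
\[
\frac1N\sum_{j=1}^nK(u_j)(\alpha+\beta'u_j)^2\ge c_0(\alpha^2+|\beta|^2),
\qquad\text{where } u_j=\frac{X_j-x}{h}.
\]
\end{lemma}

\begin{proof}
\emph{Each window contains a ball.} We first find $\delta>0$ such that, for every
$x\in S$ and $h\le1$, some $w$ satisfies
\begin{equation}\label{eq:ball}
B(w,3\delta)\subset\{K\ge\delta\}\cap h^{-1}(S-x).
\end{equation}
The convex support $T$ of $K$ has the origin in its interior, since otherwise it
would lie in a half-space through the origin, contradicting $\int uK=0$. Fix
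$t\in(0,1]$ with $t(S-S)\subset T$. The set $t(S-x)$ lies in $T$, lies in
$h^{-1}(S-x)$ by convexity, and contains a ball whose radius $\rho$ does not
depend on $x$. Since $\{K>0\}$ is dense in the compact set $T$, it has a finite
subset $F$ that comes within $\rho/2$ of every point of $T$. Choose
$\delta\le\rho/6$ so small that $K\ge\delta$ on $B(w,3\delta)$ for all $w\in F$.
Then \eqref{eq:ball} holds for any $w\in F$ within $\rho/2$ of the center of the
ball.

\emph{Each ball contains many observations.} Partition $\R^d$ into congruent
cubes of diameter $\delta h$. At most $Ch^{-d}$ of them lie in $S$, and the
number of observations in each of these is binomial with mean $\mu\ge2c_1N$, for
some constant $c_1>0$. By Chernoff's bound
$P(\mathrm{Bin}\le\mu/2)\le e^{-\mu/8}$, the probability that one of them has
fewer than $c_1N$ observations is at most $Ch^{-d}e^{-c_1N/4}$. This is summable
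in $n$. A ball of radius $\delta h$ contains the cube in which its center lies.
Hence, almost surely for all large $n$, every such ball in $S$ contains at least
$c_1N$ observations.

\emph{An affine function is large on one such ball.} Changing the sign of
$(\alpha,\beta)$ if necessary, assume that $v:=\alpha+\beta'w\ge0$. Let $e$ be a
unit vector with $\beta'e=|\beta|$. For $u\in B(w+2\delta e,\delta)$,
\[
\alpha+\beta'u\ge v+\delta|\beta|\ge c(|\alpha|+|\beta|),
\]
because $|\alpha|\le v+R|\beta|$. By \eqref{eq:ball} and the preceding paragraph,
at least $c_1N$ of the $u_j$ lie in this ball, and each has $K(u_j)\ge\delta$.
Summing over them proves the lemma.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:rate}}
\label{app:rate}

Let $\ell_i(x)=g_0(x_i)+(x-x_i)'\nabla g_0(x_i)$ be the tangent plane at $x_i$,
and put
\[
K_{ij}=K\Big(\frac{X_j-x_i}{h}\Big),\qquad
U_{ij}=\begin{pmatrix}1\\(X_j-x_i)/h\end{pmatrix},\qquad
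\theta_i=\begin{pmatrix}\hat a_i-g_0(x_i)\\
 h\{\hat b_i-\nabla g_0(x_i)\}\end{pmatrix},
\]
\[
e_{ij}=y_j-\ell_i(X_j),\qquad \xi_{ij}=K_{ij}U_{ij}e_{ij},\qquad
Z_i=\frac1N\sum_{j=1}^n\xi_{ij}.
\]
Thus $D_n=m^{-1}\sum_i|\theta_i|^2$. Since $g_0\in G_2$, its tangent planes are
feasible in \eqref{eq:sckls}, so
$\sum_{i,j}K_{ij}(e_{ij}-\theta_i'U_{ij})^2\le\sum_{i,j}K_{ij}e_{ij}^2$.
Expanding the square and applying Lemma~\ref{lem:design} gives, almost surely for
all large $n$,
\begin{equation}\label{eq:basic}
c_0\sum_i|\theta_i|^2\le\frac1N\sum_{i,j}K_{ij}(\theta_i'U_{ij})^2
\le2\sum_i\theta_i'Z_i.
\end{equation}
By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:key}
D_n\le\frac{4}{c_0^2}\cdot\frac1m\sum_{i=1}^m|Z_i|^2.
\end{equation}

Let $\omega$ be the supremum of $|g_0(x)-\ell_i(x)|$ over all $i$ and all
$x\in S\cap B(x_i,Rh)$. Since $\nabla g_0$ is uniformly continuous on $S$, we
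always have $\omega=o(h)$. By Taylor's theorem, $\omega=O(h^2)$ if the Hessian is
bounded or the evaluation points are fixed.

The vector $K_{ij}U_{ij}$ is bounded, and it vanishes unless $X_j\in B(x_i,Rh)$,
an event of probability at most $Ch^d$. On that event
$|e_{ij}-\epsilon_j|\le\omega$. As $\epsilon_j$ has conditional mean zero and
bounded conditional variance,
\begin{equation}\label{eq:moments}
|E\xi_{ij}|\le Ch^d\omega,\qquad E|\xi_{ij}|^2\le Ch^d.
\end{equation}
The $\xi_{ij}$ are i.i.d.\ in $j$, so $E|Z_i|^2\le C(\omega^2+N^{-1})$ for every
$i$. Markov's inequality and \eqref{eq:key} now give
\begin{equation}\label{eq:rate}
D_n=O_p(\omega^2+N^{-1}).
\end{equation}
Under the conditions of Theorem~\ref{thm:rate}, this is
$O_p(h^4)=O_p(n^{-4/(4+d)})$. \qed

\subsection{Proof of Theorem~\ref{thm:cons}: convergence in probability}
\label{app:unif}

Write $\Delta_n=m^{-1}\sum_i\{\hat g_n(x_i)-g_0(x_i)\}^2\le D_n$, and let $L$ be
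a Lipschitz constant of $g_0$ on $S$ for the maximum norm.

\begin{lemma}\label{lem:mono}
Let Assumption~\ref{ass:2}(i) hold, and let $\cC$ be a closed set in the interior
of $S$. For every small $\delta>0$ there is a constant $\rho>0$ such that, for
all large $n$,
\[
\sup_{\cC}|\hat g_n-g_0|\le(\Delta_n/\rho)^{1/2}+2L\delta.
\]
\end{lemma}

\begin{proof}
Partition $\R^d$ into a grid of cubes of side $\delta$. For each of the finitely
many cubes $A$ that meet $\cC$, let $A^\pm=A\pm(\delta,\ldots,\delta)'$. For
small $\delta$ these cubes lie in $S$, so they have positive $Q$-measure. By weak
convergence, there is $\rho>0$ such that each contains at least $\rho m$
evaluation points for all large $n$. Each therefore contains an $x_i$ with
$\{\hat g_n(x_i)-g_0(x_i)\}^2\le\Delta_n/\rho$. If $x\in A\cap\cC$ and $x_i$ is
such a point of $A^+$, then $x\le x_i$, and so
\[
\hat g_n(x)\le\hat g_n(x_i)\le g_0(x_i)+(\Delta_n/\rho)^{1/2}
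\le g_0(x)+2L\delta+(\Delta_n/\rho)^{1/2}.
\]
The lower bound follows in the same way from $A^-$.
\end{proof}

Since $\omega=o(h)$, \eqref{eq:rate} gives $D_n=o_p(h^2)$. Part 1 follows from
Lemma~\ref{lem:mono} by letting $n\to\infty$ and then $\delta\to0$. Part 2
follows from $|\theta_i|^2\le mD_n=o_p(h^2)$. \qed

\subsection{Proof of Theorem~\ref{thm:cons}: almost sure convergence}
\label{app:strong}

\begin{lemma}[Fuk--Nagaev]\label{lem:fn}
Let $\zeta_1,\ldots,\zeta_n$ be independent with mean zero, and let $V>0$ satisfy
$\sum_jE\zeta_j^2\le V$. For all $t,r>0$,
\[
P\Big(\Big|\sum_j\zeta_j\Big|>t,\ \max_j|\zeta_j|\le t/r\Big)\le2(erV/t^2)^r.
\]
\end{lemma}

\begin{proof}
Put $\tau=t/r$ and $\lambda=\tau^{-1}\log(1+t\tau/V)$. Since $(e^x-1-x)/x^2$ is
increasing, $e^{\lambda x}\le1+\lambda x+rx^2/V$ for $x\le\tau$. The variable
$\min(\zeta_j,\tau)$ has nonpositive mean and second moment at most $E\zeta_j^2$,
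so $E\exp\{\lambda\sum_j\min(\zeta_j,\tau)\}\le e^r$. Markov's inequality bounds
the upper tail by $e^{r-\lambda t}\le(erV/t^2)^r$. The same argument applies to
the $-\zeta_j$.
\end{proof}

Let $s=1$ in part 1 and $s=h$ in part 2. By the argument of
Section~\ref{app:unif}, it suffices to show that $D_n=o(s^2)$ almost surely. We
first check that
\begin{equation}\label{eq:max}
M_n:=\max\{|\epsilon_j|:j\le n,\ K_{ij}>0\text{ for some }i\}=o(Ns)
\quad\text{almost surely},
\end{equation}
where an empty maximum is zero. In part 1, $E|\epsilon_1|^p<\infty$ for
$p=1+d/4$; this is automatic when $d\le12$. The Borel--Cantelli lemma gives
$\max_{j\le n}|\epsilon_j|=o(n^{1/p})=o(N)$. In part 2, $K_{ij}>0$ and $j\le n$
imply $|X_j-x_i|\le Cj^{-1/(4+d)}$. By the fourth moment bound,
\[
\sum_jP\big(|X_j-x_i|\le Cj^{-1/(4+d)},\ |\epsilon_j|>j^{2/(4+d)}\big)
\le C\sum_jj^{-(d+8)/(4+d)}<\infty,
\]
so $M_n=O(n^{2/(4+d)})=o(Nh)$. This proves \eqref{eq:max}.

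Now fix $\eta\in(0,1)$ and $r=2(4+d)$. Let $\zeta_{ij}$ be a fixed coordinate of
$\xi_{ij}-E\xi_{ij}$, and set
\[
W_i=\frac1{Ns}\sum_j\zeta_{ij},\qquad
A_n=\Big\{\max_{i,j}|\zeta_{ij}|\le\eta Ns/r\Big\}.
\]
Since $|\zeta_{ij}|\le C(M_n+1)$, almost surely $A_n$ occurs for all large $n$.
On $A_n$ we have $|W_i|\le n$. By \eqref{eq:moments}, Lemma~\ref{lem:fn} applies
with $V=CN$ and $t=\eta Ns$. It gives
$P(|W_i|>\eta,\,A_n)=O\{(Ns^2)^{-r}\}=O(n^{-4})$, uniformly in $i$. Therefore
\[
E\Big[\mathbf 1_{A_n}\frac1m\sum_iW_i^2\mathbf 1_{\{|W_i|>\eta\}}\Big]=O(n^{-2}).
\]
This is summable, so $\limsup_n m^{-1}\sum_iW_i^2\le\eta^2$ almost surely. As
$\eta$ and the coordinate are arbitrary, $m^{-1}\sum_i|Z_i-EZ_i|^2=o(s^2)$ almost
surely. Finally, $|EZ_i|\le C\omega=o(s)$, and \eqref{eq:key} completes the
proof. \qed

\subsection{Proof of Corollary~\ref{cor:boundary}}

By Theorem~\ref{thm:rate},
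\[
\sup_S|\hat g_n-\min_i\ell_i|\le Ch^{-1}\max_i|\theta_i|
\le Ch^{-1}(mD_n)^{1/2}=O_p(m^{1/2}h)=o_p(1).
\]
Also $0\le\min_i\ell_i(x)-g_0(x)\le C\min_i|x-x_i|$. The right side tends to zero
uniformly on $S$, because $S$ is compact and is the support of $Q$. \qed

\section{Limits of the printed statements}
\label{app:examples}

Both examples satisfy all of Assumptions 1 and 2(i) of YCJK. In both, $X_j$ is
uniform on $S$, $\epsilon_j$ is independent of $X_j$, $h=n^{-1/(4+d)}$ and
$K(u)=\prod_k(1-|u_k|)_+$. Let $z_i$ be the first coordinate of $Z_i$, and let
$v_i=N^{-1}\sum_jK_{ij}U_{ij}$. Adding the same constant to every $a_i$ preserves
the constraints in \eqref{eq:sckls}, so optimality gives
\begin{equation}\label{eq:shift}
\sum_i\theta_i'v_i=\sum_iz_i.
\end{equation}

\subsection{Almost sure consistency can fail when $d\ge13$}
\label{app:as}

Take $S=[0,1]^d$, $\cC=[1/4,3/4]^d$, $g_0=0$ and $4<p<1+d/4$. Let
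$\epsilon_j\ge-1$ have mean zero, a continuous density, and
$P(\epsilon_j>t)\asymp t^{-p}$ as $t\to\infty$. For each $n$, draw a fresh sample
of $m=\lceil\log^2n\rceil$ uniform evaluation points. By Hoeffding's inequality
and the Borel--Cantelli lemma, Assumption~\ref{ass:2}(i) holds almost surely. We
show that, almost surely, $\sup_\cC|\hat g_n|>1$ for infinitely many $n$.

Write $Z(x)$ and $v(x)$ for the values of $Z_i$ and $v_i$ when $x_i=x$. Let $H_n$
be the event, depending only on the data, on which the bound of
Lemma~\ref{lem:design} holds and
\[
\sup_S|v|\le C,\qquad m\int_S|Z|^2\le\tfrac12,\qquad
X_J\in[0.4,0.6]^d\ \text{ and }\ \epsilon_J\ge m^2N\ \text{ for some }J\le n.
\]
Then $P(H_n)\to1$. Indeed, the first condition follows from Chernoff's upper
bound on the counts in cubes of side $h$, the second from $E|Z(x)|^2\le C/N$, and
the third from $n(m^2N)^{-p}\to\infty$. Given data in $H_n$, with probability at
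least $ch^d$ the evaluation points satisfy
\begin{equation}\label{eq:hit}
|x_1-X_J|\le h/2,\qquad\sum_{i\ge2}|Z_i|^2\le1.
\end{equation}
In that case, for large $n$, the bound $\epsilon_j\ge-1$ gives $z_1\ge cm^2$, and
$|\epsilon_j|\le\epsilon_j+2$ gives $|Z_1|\le Cz_1$.

Suppose that also $|\hat g_n|\le1$ on $\cC$. The plane
$\hat a_1+(x-x_1)'\hat b_1$ is at least $-1$ on $B(x_1,0.1)\subset\cC$, and
$|\hat a_1|\le1$, so $|\theta_1|\le C$. With $\Theta^2=\sum_i|\theta_i|^2$,
inequality \eqref{eq:basic} gives $c_0\Theta^2\le Cz_1+2\Theta$, and hence
$\Theta^2\le Cz_1$. By \eqref{eq:shift},
\[
z_1-\sqrt m\le C\sqrt m\,\Theta\le C\sqrt{mz_1}.
\]
Thus $z_1\le Cm$, which contradicts $z_1\ge cm^2$ for large $n$.

It remains to show that $H_n$ and \eqref{eq:hit} occur together infinitely often.
Given the data, these events are independent over $n$, with probabilities at
least $ch^d\mathbf 1_{H_n}$. The sum $\sum_nh^d\mathbf 1_{H_n}$ is almost surely
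infinite. Otherwise it would be bounded on some event $A$ with $P(A)>0$, whereas
$\sum_nh^dP(H_n\cap A)=\infty$. The second Borel--Cantelli lemma finishes the
argument. By Lemma~\ref{lem:mono}, $\Delta_n$ does not tend to zero almost surely
either.

\subsection{The rate can fail when the Hessian is unbounded}
\label{app:hess}

Take $d=1$, $S=[-1,1]$ and standard normal errors. Let $\phi$ be smooth and
increasing, with $\phi=0$ on $(-\infty,0]$ and $\phi=1$ on $[1/4,\infty)$. Define
$g_0$ by $g_0(0)=0$ and
\[
\frac{dg_0}{dx}(x)=1-\sum_{k\ge1}4^{-k}\phi\{2^{4k}(x-2^{-k})\}.
\]
This derivative is positive, nonincreasing, smooth away from $0$, and equal to
$1+O(x^2)$ at $0$. So $g_0\in G_2$ is twice differentiable everywhere. Use $m=n$
evaluation points, equally spaced in $[-1+h,1-h]$. When $n=2^{20k}$, so that
$h=2^{-4k}$, move $\lceil m/k\rceil$ of them into $[2^{-k}-h/4,\,2^{-k}]$.
Assumption~\ref{ass:2}(i) still holds.

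Consider this subsequence. Concavity gives $Ez_i\le0$ for all $i$. For the moved
points, $(g_0-\ell_i)(x_i+hu)\le-h^{3/2}(u-1/2)_+$, so $Ez_i\le-ch^{3/2}$.
Moreover $Ev_i=(1/2,0)'$, the variances of $z_i$ and of the coordinates of $v_i$
are $O(h^4)$ uniformly in $i$, and $D_n=o_p(1)$ by \eqref{eq:rate}. Dividing
\eqref{eq:shift} by $m$ therefore gives
\[
\frac1{2m}\sum_i\{\hat a_i-g_0(x_i)\}\le-ch^{3/2}/k+O_p(h^2).
\]
By Jensen's inequality, $\Delta_n\ge ch^3/k^2$ with probability tending to one.
This is of larger order than $n^{-4/5}\log n\asymp kh^4$.

\begin{thebibliography}{99}

\bibitem[Aguilera et~al.(2010)]{aguilera}
Aguilera, N., L. Forzani, and P. Morin (2010). On convex regression estimators.
arXiv:1006.2859.

\bibitem[Audibert and Tsybakov(2007)]{audibert}
Audibert, J.-Y. and A. B. Tsybakov (2007). Fast learning rates for plug-in
classifiers. \emph{Annals of Statistics} 35, 608--633.

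\bibitem[Fan and Guerre(2016)]{fan}
Fan, Y. and E. Guerre (2016). Multivariate local polynomial estimators: Uniform
boundary properties and asymptotic linear representation. \emph{Advances in
Econometrics} 36, 489--537.

\bibitem[Fuk and Nagaev(1971)]{fuk}
Fuk, D. Kh. and S. V. Nagaev (1971). Probability inequalities for sums of
independent random variables. \emph{Theory of Probability and Its Applications}
16, 643--660.

\bibitem[Hildreth(1954)]{hildreth}
Hildreth, C. (1954). Point estimates of ordinates of concave functions.
\emph{Journal of the American Statistical Association} 49, 598--619.

\bibitem[Koltchinskii and Mendelson(2015)]{koltchinskii}
Koltchinskii, V. and S. Mendelson (2015). Bounding the smallest singular value of
a random matrix without concentration. \emph{International Mathematics Research
Notices} 2015, 12991--13008.

\bibitem[Kuosmanen(2008)]{kuosmanen}
Kuosmanen, T. (2008). Representation theorem for convex nonparametric least
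squares. \emph{Econometrics Journal} 11, 308--325.

\bibitem[Lim and Glynn(2012)]{lim}
Lim, E. and P. W. Glynn (2012). Consistency of multidimensional convex
regression. \emph{Operations Research} 60, 196--208.

\bibitem[Mammen et~al.(2001)]{mammen}
Mammen, E., J. S. Marron, B. A. Turlach, and M. P. Wand (2001). A general
projection framework for constrained smoothing. \emph{Statistical Science} 16,
232--248.

\bibitem[Rao(1962)]{rao}
Rao, R. R. (1962). Relations between weak and uniform convergence of measures
with applications. \emph{Annals of Mathematical Statistics} 33, 659--680.

\bibitem[Seijo and Sen(2011)]{seijo}
Seijo, E. and B. Sen (2011). Nonparametric least squares estimation of a
multivariate convex regression function. \emph{Annals of Statistics} 39,
1633--1657.

\bibitem[van~de Geer(2000)]{vandegeer}
van de Geer, S. (2000). \emph{Empirical Processes in M-Estimation}. Cambridge
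University Press.

\bibitem[Westling et~al.(2018)]{westling}
Westling, T., M. J. van der Laan, and M. Carone (2018). Correcting an estimator
of a multivariate monotone function with isotonic regression. arXiv:1810.09022.

\bibitem[Yagi et~al.(2020)]{yagi}
Yagi, D., Y. Chen, A. L. Johnson, and T. Kuosmanen (2020). Shape-constrained
kernel-weighted least squares: Estimating production functions for Chilean
manufacturing industries. \emph{Journal of Business \& Economic Statistics} 38,
43--54. Numbering and quotations refer to arXiv:1604.06003.

\end{thebibliography}
\end{document}
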